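# CDF Estimation from Overpredictive Fourier Envelopes: Lower Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overpredictive federated analytics, each client replaces its signal by an envelope, a trigonometric polynomial of degree $L$ that lies above the signal. The server estimates the cumulative distribution function (CDF) of the signal values from these envelopes. For Fourier coefficients bounded by $|k|^{-p}$, $p>1$, and a CDF with bounded density, Anavangot stated a uniform error bound of order $L^{-(2p-1)/3}$. We show that the best exponent under these assumptions is $\max\{(2p-1)/3,\ p-1\}$, so the stated exponent is optimal exactly when $p\le2$. The lower bound covers every envelope of degree $L$, including randomized ones designed with knowledge of the signal distribution. We also find the best exponent under every Hölder condition on the CDF, and prove that the $\mathcal L_1$ and $\mathcal L_2$ envelope programs attain it. For a fixed finite set of smooth signals, these programs can be far from optimal. If $p>3$ and all critical points are nondegenerate, their worst-case exponent is $(p-1)/2$. An envelope that touches each signal at its critical points attains the exponent $p-2$, with a signal-dependent constant, and this exponent is optimal.

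## 1. Introduction

An electricity network planner needs to know how often household demand exceeds a given level. Smart meters have limited uplink capacity, so they report compressed signals. Since underestimating demand is costly, Anavangot [1] requires each reported signal to lie above the true one. A client sends $2L+1$ Fourier coefficients, and the server pools the reconstructed signals into a CDF that errs on the safe side.

Theorems 2 and 3 of [1] bound the error of this CDF by a term of order $L^{-(2p-1)/3}$, with a further penalty when the envelope constraint is sampled. No lower bound is given. In this work we ask: *how accurate can the CDF be when the clients may use any envelope of bandwidth $L$?*

Lower bounds on the norm of the approximation error do not settle this question. An envelope can be enormous on a short time set at little cost in the CDF. A polynomial that is enormous in one place can oscillate faster than its bandwidth elsewhere. A lower bound for all envelopes must exclude any gain from this effect.

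Our contributions, for coefficients bounded by $|k|^{-p}$ with $p>1$, are the following.

- For random signals whose CDF is Hölder of order $1/m$, $m\ge1$, we show that the optimal exponent is
$$\gamma(p,m)=\max\Big\{\frac{2p-1}{2m+1},\ \frac{p-1}{m}\Big\}.\tag{1}$$
The setting of [1] is $m=1$. One example gives the lower bound at all bandwidths, and for $p\le m+1$ it is a single deterministic signal.
- We prove that the $\mathcal L_1$ and $\mathcal L_2$ programs of [1] both attain (1). The subsampled $\mathcal L_2$ program satisfies the same upper bound, with no sampling penalty.
- For a fixed finite set of clients, with $m\ge2$ and $p>m+1$, we show that the optimal exponent rises to $p-\lfloor m\rfloor$. A new envelope attains it, whereas the three schemes of [1] have worst-case exponent $(p-1)/\lfloor m\rfloor$.

### 1.1 Prior Literature

Fourier envelopes were studied for TV white space databases by Kumar [2], who also analyzed sampled constraints. Anavangot and Kumar [3] brought them to federated learning. To our knowledge, the bounds in [1] are the best previously stated for the envelope CDF, and no lower bound was known.

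One-sided approximation in integral norms is classical. Jackson-type estimates are due to Ganelius [4] and to Andreev, Popov and Sendov [5], among others. Our sandwich in Appendix A is a standard construction of that theory. The link between $\mathcal L_1$ envelopes and positive quadrature goes back to Bojanić and DeVore [6]. Hu, Kopotun and Yu [7] study related constrained approximants that meet a function at prescribed points.

Avikainen [8, Theorem 3.4] showed that, under a bounded density, an $\mathcal L_q$ error $\varepsilon$ gives a CDF error $O(\varepsilon^{q/(q+1)})$. This power is sharp for a suitably bad approximation, whose error is concentrated near one level. We use the same idea of concentration, but must force the error on every envelope. Similar comparison inequalities are used with margin conditions in classification [9]. Distances between the value distributions of a function and its approximation are also studied by Sagiv [10] and Davydov [11]. Our growth lemma adapts Kovrijkine's use of the Remez inequality for bandlimited functions [12].

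## 2. Signal Model and Background Concepts

### 2.1 Client Populations

Signals are real and have period one. For $p>1$, let $\mathcal A_p$ be the class of signals
$$f(t)=\sum_{k\in\mathbb Z}a[k]e^{j2\pi kt},\qquad |a[k]|\le|k|^{-p}\quad(k\ne0).$$
This is the normalization used in Theorem 1 and the appendices of [1]. The stronger decay in Fact 1 of [1] is covered by replacing $p$ with $p+1+\varepsilon$.

A *population* is a random signal $X$ with values in $\mathcal A_p$. It is *finite* if it is uniformly distributed on the signals $f_1,\dots,f_D$ of $D$ clients. Its CDF, pooled over clients and time, is
$$F_X(x)=\mathbb E\,\big|\{t\in[0,1):X(t)\le x\}\big|,$$
where $|\cdot|$ is Lebesgue measure. For real $m\ge1$, the population is *$m$-regular* if, for some $M<\infty$,
$$F_X(x+h)-F_X(x)\le Mh^{1/m}\qquad(x\in\mathbb R,\ h>0).$$
Thus $1$-regularity means a bounded density. A single signal is regarded as a population with $D=1$.

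### 2.2 Problem Formulation

Let $\mathcal T_L$ be the real trigonometric polynomials of degree at most $L$. An *envelope* of $X$ is a random $Y\in\mathcal T_L$, coupled to $X$ in any way, such that almost surely $Y(t)\ge X(t)$ for all $t$. Define
$$\Delta(X,Y)=\sup_x|F_X(x)-F_Y(x)|,\qquad \Delta_L(X)=\inf_{\text{envelopes }Y}\Delta(X,Y).$$
For an envelope,
$$F_X(x)-F_Y(x)=\mathbb E\,\big|\{t\in[0,1):X(t)\le x<Y(t)\}\big|.\tag{2}$$

Multiplying $X$ by a positive constant preserves $m$-regularity and $\Delta_L(X)$. In examples it therefore suffices to check that $a[k]=O(|k|^{-p})$. The letters $c,C$ denote positive constants independent of $L$, and $\asymp$ denotes equality up to such constants.

### 2.3 Classical Tools

Let $S_L$ be the Fourier projection onto $\mathcal T_L$. Summing coefficients gives, for $f\in\mathcal A_p$,
$$\|f-S_Lf\|_2\le CL^{1/2-p},\qquad \|(f-S_Lf)^{(i)}\|_\infty\le CL^{i+1-p}\quad(0\le i<p-1).\tag{3}$$

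We use the normalized Fejér kernel
$$\Phi_N(t)=\Big(\frac{\sin\pi Nt}{N\sin\pi t}\Big)^2\in\mathcal T_{N-1}.$$
It takes values in $[0,1]$, has integral $1/N$, and is at least $4/\pi^2$ for $|t|\le1/(2N)$. Its $N$ translates by multiples of $1/N$ sum to one. For $N\ge2$ and $|t|\le1/2$, we have $1-\Phi_N(t)\asymp\min(1,N|t|)^2$.

**Fact 1** ([13]). Let $R$ be a trigonometric polynomial of degree at most $N$.

- (Bernstein) $\|R'\|_q\le2\pi N\|R\|_q$ for $1\le q\le\infty$.
- (Nikolskii) $\|R\|_\infty\le(2N+1)^{1/q}\|R\|_q$ for $q=1,2$.
- (Fejér–Riesz) If $R\ge0$, then $R=|P|^2$, where $P$ has frequencies in $\{0,\dots,N\}$.
- (M. Riesz) The projection onto the frequencies $\{0,\dots,N\}$ is bounded on $\mathcal L_{4/3}$, uniformly in $N$.

**Fact 2** (Remez [14]). Let $T$ be a real algebraic polynomial of degree at most $n$. If a measurable subset $E$ of an interval $J$ has $|E|\ge|J|/2$, then $\max_J|T|\le8^n\sup_E|T|$.

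**Fact 3** ([15, Ch. 6]). If $Q$ is entire, of exponential type at most $\sigma$, and bounded on $\mathbb R$, then for $y\neq0$,
$$\log|Q(x+jy)|\le\sigma|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\log^+|Q(x+v)|}{v^2+y^2}\,dv.$$

**Fact 4** (Rudin–Shapiro [16]). There are signs $\theta_l=\pm1$ such that $\big|\sum_{l=0}^{n-1}\theta_le^{j2\pi l\xi}\big|\le\sqrt{2n}$ for all real $\xi$ and all powers of two $n$.

## 3. Algorithms for Envelope Approximation

### 3.1 Existing Client Algorithms

For $q=1,2$, an *$\mathcal L_q$ envelope* of $f$ is any minimizer of $\|Y-f\|_q$ over $Y\in\mathcal T_L$ with $Y\ge f$. The *naïve envelope* is $S_Lf+\|f-S_Lf\|_\infty$. These are the three schemes of [1].

The *subsampled $\mathcal L_2$ program* of [1] minimizes $\|Y-f\|_2$ but imposes $Y\ge f$ only at the points $l/n$. In the *fully discrete* version, the objective is also replaced by the root mean square $\|Y-f\|_{2,n}$ over these $n$ points.

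### 3.2 The Pinned Envelope

A vertical error disturbs the CDF most where the signal is flat. The following scheme makes the error vanish at those places. It applies when the set $Z$ of critical points of $f$ in one period is finite and $L$ is large.

**Algorithm 1** (pinned envelope of integer order $r$, where $2\le r<p-1$).

1. Set $\kappa=\lfloor r/2\rfloor$, $N=\lfloor L/(\kappa(\#Z+1))\rfloor$ and $g=f-S_Nf$.
2. Set $W(t)=\prod_{z\in Z}(1-\Phi_N(t-z))^\kappa$. Let $W_z$ be this product with the factor for $z$ omitted.
3. Let $P_z(y)$ be the Taylor polynomial of degree $2\kappa-1$, at $y=0$, of $(g/W_z)\big(z+\frac{\arcsin y}{2\pi N}\big)$. Set
$$T(t)=\sum_{z\in Z}W_z(t)\,P_z\big(\sin2\pi N(t-z)\big).$$
4. Set $\lambda=\sup_{t\notin Z}(g(t)-T(t))/W(t)$, and send the coefficients of $Y=S_Nf+T+\lambda W$.

Appendix D shows that $\lambda$ is finite. The output then satisfies $Y\ge f$ and has degree at most $\kappa(\#Z+1)N\le L$. Each client uses only its own continuous-time signal.

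## 4. Performance Bounds on the Envelope CDF

Throughout, $p>1$, $m\ge1$, and $\gamma=\gamma(p,m)$ is given by (1). The first term in (1) is the larger one when $p<m+1$. Both terms equal one when $p=m+1$.

### 4.1 An Achievable Rate

**Theorem 1.** *For every $m$-regular population, the $\mathcal L_1$ and $\mathcal L_2$ envelopes satisfy*
$$\Delta(X,Y)\le CL^{-\gamma},$$
*where $C$ depends only on $p$, $m$ and $M$.*

The proof is in Appendix A.

*Remark.* A new proof is needed even for $m=1$ and $p\le2$. The argument in [1] uses a mean-square error of order $L^{1-2p}$ for the naïve envelope. However, when $a[k]=|k|^{-p}$, its offset is $C_0=2\sum_{k>L}k^{-p}$, so its mean-square error is at least $C_0^2\asymp L^{2-2p}$.

Now also let $a[0]$ be uniform on $[0,1]$. This population is $1$-regular, $X$ and $Y$ are uniformly bounded, and $\int(F_X-F_Y)\,dx=C_0$. The naïve envelope therefore has $\Delta(X,Y)\ge cL^{1-p}$, which misses the rate of Theorem 1 when $p<2$.

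### 4.2 A Lower Bound for Every Envelope

Our main result shows that the exponent in Theorem 1 cannot be increased.

**Theorem 2.** *There are an $m$-regular population $X$ and a constant $c>0$ such that*
$$\Delta_L(X)\ge cL^{-\gamma}\qquad\text{for all }L\ge1.$$
*If $p\le m+1$, then $X$ is a single deterministic signal. If $p>m+1$, it is a fixed waveform plus a random constant.*

The proof is in Appendices B and C.

*Remark.* A uniform random time shift makes $X$ stationary, with marginal CDF $F_X$ at every instant. It does not change $\Delta_L(X)$, because an envelope can be shifted back. Theorem 2 thus also holds for stationary processes.

### 4.3 Finitely Many Clients

For $p\le m+1$, Theorems 1 and 2 already give the optimal exponent for finite populations. For smoother signals the answer changes.

**Theorem 3.** *Let $p>m+1$ and $r=\lfloor m\rfloor$. If $m<2$, no finite population is $m$-regular. If $m\ge2$, the following hold.*

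1. *For every finite $m$-regular population and all large $L$, Algorithm 1 gives $\Delta(X,Y)\le C_XL^{-(p-r)}$. The naïve, $\mathcal L_1$ and $\mathcal L_2$ envelopes give $\Delta(X,Y)\le C_XL^{-(p-1)/r}$. The constant $C_X$ depends on the signals.*
2. *There is an $m$-regular signal $f\in\mathcal A_p$ with $\Delta_L(f)\ge cL^{-(p-r)}$ for all $L\ge1$.*
3. *There is an $m$-regular signal $f\in\mathcal A_p$ for which the naïve, $\mathcal L_1$ and $\mathcal L_2$ envelopes all have $\Delta(f,Y)\ge cL^{-(p-1)/r}$ for infinitely many $L$.*

The proof is in Appendix D. Since $p>r+1$ and $r\geq 2$, we have $p-r>(p-1)/r$. The three existing schemes therefore lose a power of $L$ in the worst case.

### 4.4 Subsampled Constraints

**Theorem 4.** *For every $m$-regular population and every $n\ge1$, the subsampled $\mathcal L_2$ program satisfies $\Delta(X,Y)\le CL^{-\gamma}$. The fully discrete program satisfies the same bound when $n\ge2L+1$. The constant depends only on $p$, $m$ and $M$.*

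The proof is in Appendix A. Up to the value of the constant, the sampling term in Theorem 3 of [1] can thus be removed. As in [1], these programs guarantee overprediction only at the sample points.

## 5. Discussion

Table 1 lists the worst-case exponents for $m=1$ and $m=2$. For $p>3$, Appendix D shows that a finite population is $2$-regular exactly when all critical points of its signals are nondegenerate.

**Table 1.** Worst-case exponents of the CDF error.

| CDF condition | Decay | Population | $\mathcal L_1$, $\mathcal L_2$ envelopes | Best envelope |
|---|---|---|---|---|
| Bounded density | $1<p\le2$ | finite or general | $(2p-1)/3$ | $(2p-1)/3$ |
| Bounded density | $p>2$ | general | $p-1$ | $p-1$ |
| Hölder $1/2$ | $1<p\le3$ | finite or general | $(2p-1)/5$ | $(2p-1)/5$ |
| Hölder $1/2$ | $p>3$ | general | $(p-1)/2$ | $(p-1)/2$ |
| Hölder $1/2$ | $p>3$ | fixed and finite | $(p-1)/2$ | $p-2$ |

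For $p>2$, no finite population has a bounded density, so the last row is the natural replacement for the bound of [1]. For example, take $p=5$ and a target CDF error $\varepsilon$. The norm-minimizing programs guarantee this error with order $\varepsilon^{-1/2}$ coefficients per client, while the pinned envelope needs only order $\varepsilon^{-1/3}$.

The lower bounds concern the Fourier band $|k|\le L$ used in [1]. We make no claim about other bases, and we have not optimized constants.

## 6. Conclusions

We determined the optimal exponent for estimating a Hölder CDF from bandlimited envelopes of signals with coefficients bounded by $|k|^{-p}$. Under a bounded density, the exponent of [1] is optimal for $1<p\le2$, and for $p>2$ it improves to $p-1$ and no further. For fixed finite sets of smooth signals, minimizing a norm can lose a power of the bandwidth, and pinning the envelope at the critical points removes this loss. The sharp dependence of the constant $C_X$ on the number of clients remains open.

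## Appendix A. Upper Bounds for the Envelope Programs

We first show that each program in Theorems 1 and 4 satisfies
$$\|Y-f\|_2\le CL^{1/2-p}\qquad(f\in\mathcal A_p).\tag{4}$$

**A sandwich.** Divide the period into intervals $I_l$ of length $1/L$ centered at $l/L$. Let $R$ be a complex trigonometric polynomial of degree at most $N$, and let $1\le q<\infty$. The maximum of $|R|^q$ on $I_l$ is at most its mean plus its variation there. The inequalities of Hölder and Bernstein give
$$\sum_l\max_{I_l}|R|^q\le L\|R\|_q^q+q\|R\|_q^{q-1}\|R'\|_q\le(L+2\pi qN)\|R\|_q^q.\tag{5}$$

Put $\mu_l=\max_{I_l}|f-S_Lf|$. Apply (5) with $q=2$ to the blocks $S_{2N}f-S_Nf$, $N=2^iL$, whose squared norms are at most $2N^{1-2p}$. Minkowski's inequality yields
$$\Big(\sum_l\mu_l^2\Big)^{1/2}\le C\sum_{i\ge0}(2^iL)^{1-p}\le CL^{1-p}.$$
Define
$$U,V=S_Lf\pm\frac{\pi^2}4\sum_l\mu_l\Phi_L(t-l/L).$$
Then $U,V\in\mathcal T_L$ and $V\le f\le U$. The translates of $\Phi_L$ sum to one, so the Cauchy–Schwarz inequality gives
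$$\|U-V\|_2^2\le\frac CL\sum_l\mu_l^2\le CL^{1-2p}.\tag{6}$$

**The $\mathcal L_2$ programs.** The polynomial $U$ is feasible for all three programs. For the continuous and subsampled ones, $\|Y-f\|_2\le\|U-f\|_2\le\|U-V\|_2$. If $n\ge2L+1$, the norms $\|\cdot\|_{2,n}$ and $\|\cdot\|_2$ agree on $\mathcal T_L$. The fully discrete solution thus satisfies
$$\|Y-U\|_2\le2\|U-f\|_{2,n}\le2\|U-V\|_2.$$
In each case (4) follows from (6).

**The $\mathcal L_1$ program.** Let $Y$ be a minimizer. Its contact set $\{Y=f\}$ is compact and nonempty. We claim that this set carries a probability measure $\nu$ with $\int R\,d\nu=\int_0^1R\,dt$ for all $R\in\mathcal T_L$.

Otherwise, separation of convex sets gives $R\in\mathcal T_L$ with mean zero that is positive on the contact set. Then $Y+\delta R>f$ everywhere for small $\delta>0$. Subtracting a small constant produces a better envelope, a contradiction.

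Testing $\nu$ against translates of $\Phi_L$ gives $\nu(I_l)\le\pi^2/(4L)$. By (5), every complex $R$ of degree at most $L$ satisfies
$$\|R\|_{\mathcal L_q(\nu)}\le C_q\|R\|_q.\tag{7}$$

Write $Y-V=|P|^2$ as in Fact 1. Let $G$ be the projection of $|P|^2P$ onto the frequencies $0,\dots,L$. Then $\|G\|_{4/3}\le C\|P\|_4^3$, and $P\overline G$ has degree at most $L$. Hölder's inequality and (7) give
$$\|P\|_4^4=\int_0^1P\overline G\,dt=\int P\overline G\,d\nu\le C\|P\|_{\mathcal L_4(\nu)}\|P\|_4^3.$$
On the support of $\nu$ we have $|P|^2=f-V\le U-V$. Hence
$$\|Y-f\|_2\le\|P\|_4^2\le C\|U-V\|_{\mathcal L_2(\nu)}\le C\|U-V\|_2,$$
and (4) follows again.

**Passage to the CDF.** From (3), (4) and Nikolskii's inequality,
$$\|Y-f\|_\infty\le\sqrt{2L+1}\,\|Y-S_Lf\|_2+\|f-S_Lf\|_\infty\le CL^{1-p}.$$
For every $h>0$, regularity gives
$$\Delta(X,Y)\le Mh^{1/m}+\mathbb E\,\big|\{t:|Y(t)-X(t)|>h\}\big|.\tag{8}$$
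With $h=CL^{1-p}$ the last term vanishes, and the bound is $CL^{-(p-1)/m}$. By (4), the last term is also at most $Ch^{-2}L^{1-2p}$. Choosing $h^{2+1/m}=L^{1-2p}$ gives the bound $CL^{-(2p-1)/(2m+1)}$. This proves Theorems 1 and 4. ∎

## Appendix B. Growth of an Envelope with Small CDF Error

In the following lemma, $\ell$ is the width of a time window, $\varepsilon$ is the size of the detail to be followed, and $H$ is the range of the signal in the window.

**Lemma 1.** *Fix $A\ge1$, $d\ge0$ and $R=8^6$. Let $1/L\le\ell\le1/(4R)$, $0<\varepsilon\le H$ and $x_*\in\mathbb R$. Suppose that on an event of probability $w>0$ we have $X=s+g$, where $s\in\mathcal T_L$, the function $g$ is deterministic, and*
$$|g(\ell v)|\le A\varepsilon(1+|v|)^d,\qquad|X(\ell v)-x_*|\le AH(1+|v|)^d\qquad(v\in\mathbb R).$$
*Put $G(v)=g(\ell v)/\varepsilon$. For each $\delta\in(0,1)$ there is $c=c(A,d,\delta)>0$ with the following property. If $\Delta_L(X)<cw\ell\varepsilon/H$, then some entire function $Q$, real on $\mathbb R$, satisfies*

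- *(a) $Q\ge G$ on $\mathbb R$;*
- *(b) $|\{v\in[-1,1]:Q(v)-G(v)>\delta\}|\le\delta$;*
- *(c) $\log|Q(z)|\le C_1L\ell$ for complex $|z|\le2$, where $C_1$ depends only on $A$ and $d$.*

*Proof.* Choose an envelope $Y$ with $\Delta(X,Y)<cw\ell\varepsilon/H$. On the given event $\Omega$, put $Q(v)=(Y-s)(\ell v)/\varepsilon$. This function has period $1/\ell$ and exponential type at most $\sigma=2\pi L\ell\ge1$. It satisfies (a).

**Step 1: selecting an outcome.** For $i\ge0$, let
$$E_i=\{v:|v|\le\min(2^i,1/\ell),\ \ Q(v)-G(v)>\delta2^{id}\}.$$
For $|v|\le2^i$, the value $X(\ell v)$ lies within $AH2^{(i+1)d}$ of $x_*$. Cover this range by a fixed grid of levels with spacing $\delta\varepsilon2^{id}$. At most $CH/(\delta\varepsilon)$ levels are needed, with $C$ independent of $i$.

If $v\in E_i$, one of these levels $x$ satisfies $X(\ell v)\le x<Y(\ell v)$. The variable $\ell v$ covers at most two periods, so (2) gives
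$$\mathbb E\big[\,|E_i|\ \big|\ \Omega\,\big]\le\frac{CH\,\Delta(X,Y)}{\delta\varepsilon\ell w}\le\frac{Cc}\delta.$$
For small $c$, the conditional expectation of $\sum_i2^{-i/2}|E_i|$ is at most $\delta/2$. We can therefore fix an outcome for which
$$|E_i|\le\tfrac12\delta\,2^{i/2}\qquad\text{for all }i\ge0.\tag{9}$$
The case $i=0$ gives (b). Moreover, $|Q(v)|\le C2^{id}$ whenever $|v|\le\min(2^i,1/\ell)$ and $v\notin E_i$.

**Step 2: controlling the exceptional sets.** Put
$$\rho(v)=(R^2+|v|)^{1/2},\qquad B=\sup_{v\in\mathbb R}\frac{\log^+|Q(v)|}{\rho(v)}.$$
By periodicity, $B$ is finite and the supremum may be restricted to $|v|\le1/(2\ell)$. We have $\rho(x+v)\le\rho(x)+|v|^{1/2}$, and the Poisson average of $|v|^{1/2}$ at height $y$ is $\sqrt{2|y|}$. Fact 3 gives
$$\log|Q(x+jy)|\le\sigma|y|+B\big(\rho(x)+\sqrt{2|y|}\big).\tag{10}$$

Fix $|v_0|\le1/(2\ell)$ and write $\rho_0=\rho(v_0)$, so that $R\le\rho_0\le1/(2\ell)$. Since $R\rho_0\le\rho_0^2$, inequality (10) implies
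$$\log|Q(z)|\le\Lambda:=(\sigma R+3B)\rho_0\qquad\text{for }|z-v_0|\le R\rho_0.$$
Let $T$ be the Taylor polynomial of $Q$ at $v_0$ of degree $n=\lceil\Lambda/\log R\rceil$. On $J=[v_0-\rho_0,v_0+\rho_0]$, Cauchy's estimates give $|Q-T|\le e^\Lambda\sum_{k>n}R^{-k}\le1$.

Choose $i$ with $2\rho_0^2\le2^i<4\rho_0^2$. Every $v\in J$ then has $|v|\le\min(2^i,1/\ell)$, and (9) gives $|E_i|\le|J|/2$. Thus $|T|\le C\rho_0^{2d}$ on at least half of $J$. By Fact 2,
$$|Q(v_0)|=|T(v_0)|\le C\,8^n\rho_0^{2d}.$$
Since $\log R=6\log8$, we obtain
$$\log^+|Q(v_0)|\le\frac\Lambda6+C\rho_0=\Big(\frac{\sigma R}6+\frac B2+C\Big)\rho_0.$$
Divide by $\rho_0$ and take the supremum over $v_0$. This gives $B\le C\sigma$, and (10) then gives (c). ∎

**Lemma 2.** *Suppose that the hypotheses of Lemma 1 hold for all large $L$, with $\ell=1/L$ and with $A,d$ fixed. Suppose also that the functions $G$ converge uniformly on $[-1,1]$ to a function that is not analytic at zero. Then $\Delta_L(X)\ge cw\varepsilon/(LH)$ for all large $L$.*

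*Proof.* Otherwise, Lemma 1 applies along a subsequence with $\delta\to0$. By (c), the resulting functions $Q$ are uniformly bounded on $|z|\le2$. By Montel's theorem, a further subsequence converges uniformly on $[-1,1]$ to an analytic function. By (b), this function equals the limit of $G$, a contradiction. ∎

## Appendix C. Populations That Attain the Lower Bound

Since $\Delta_L(X)$ is nonincreasing in $L$, it suffices to prove Theorem 2 for large $L$.

**Building blocks.** For $b\ge1$, let
$$u_b(t)=\frac{t^b}{t^b+(1-t)^b}\qquad(0\le t\le1),$$
extended by $0$ to the left and by $1$ to the right. On $(0,1)$ we have $u_b'(t)\asymp\min(t,1-t)^{b-1}$. Hence, for every interval $I$,
$$|\{t\in[0,1]:u_b(t)\in I\}|\le C|I|^{1/b}.\tag{11}$$

Also $|u_b^{(i)}(t)|\le C_i\min(t,1-t)^{b-i}$ on $(0,1)$ for $i\ge1$. It follows that the Fourier transform of $u_b'$ is $O(|\xi|^{-b})$. To see this, cut off smoothly the parts within distance $1/|\xi|$ of the endpoints, which have integral $O(|\xi|^{-b})$. Then integrate the rest by parts $\lfloor b\rfloor+1$ times.

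Define a bump, a plateau and a two-lobed pulse by
$$\phi_b(t)=u_b(3t)-u_b\Big(\frac{3t-1}2\Big),\qquad\chi(t)=u_m(t+2)-u_m(t-1),\qquad\omega(t)=\phi_m(2t)-\phi_m(2t-1).$$
The functions $\phi_b$ and $\omega$ are supported in $[0,1]$. The function $\chi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The Fourier transform of $\phi_b$ is $O(\min(1,|\xi|^{-b-1}))$, and those of $\chi$ and $\omega$ obey this bound with $b=m$.

Let $\psi_b$ be the periodic extension of $\phi_b$ from $[0,1]$. Its coefficients are $O(|k|^{-b-1})$, it is $b$-regular by (11), and $0\le\psi_b(t)\le C|t|^b$. Uniformly on $[-1,1]$,
$$L^b\psi_b(v/L)\longrightarrow\begin{cases}(3v)^b,&v\ge0,\\(3|v|/2)^b,&v\le0.\end{cases}\tag{12}$$
This limit is not analytic at zero, because its values at $v$ and $-v$ have ratio $2^b$ for all $v>0$.

### Case 1: $p<m+1$

Here $\gamma=(2p-1)/(2m+1)<1$. We build a staircase and place a burst of oscillation on each step.

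Put $\ell_i=4^{-i}$ and $\varepsilon_i=\ell_{i+1}^m$ for $i\ge1$. Let $n_i$ be the least power of two with $n_i\ge\ell_i^{1-1/\gamma}$, and put $N_i=2n_i/\ell_i\asymp\ell_i^{-1/\gamma}$. With the signs of Fact 4, define on $[-1/2,1/2]$
$$f(t)=\sum_{i\ge1}\big(\ell_i^m\chi(t/\ell_i)+g_i(t)\big),\qquad g_i(t)=\varepsilon_i\sum_{l=0}^{n_i-1}\theta_l\,\omega\big(N_i(|t|-\ell_i/2)-l\big).$$
The series converges uniformly and defines a continuous periodic signal.

**Coefficient decay.** The contribution of the staircase to $|a[k]|$ is at most
$$C\sum_i\min(\ell_i,1/|k|)^{m+1}\le C|k|^{-m-1}\log(2|k|)\le C|k|^{-p}.$$
By Fact 4, the contribution of $g_i$ is at most
$$C\frac{\varepsilon_i\sqrt{n_i}}{N_i}\min\Big(1,\frac{N_i}{|k|}\Big)^{m+1}\le CN_i^{-p}\min\Big(1,\frac{N_i}{|k|}\Big)^{m+1},$$
where we used $\ell_i^{m+1/2}\asymp N_i^{1/2-p}$. The $N_i$ grow geometrically and $p<m+1$, so these terms sum to $O(|k|^{-p})$.

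**Regularity.** Put $x_0=0$ and $x_i=\ell_1^m+\dots+\ell_i^m$. Call $\{\ell_i/2\le|t|\le2\ell_i\}$ zone $i$. These zones cover the period except for zero.

On $\ell_i\le|t|\le2\ell_i$, the signal moves between $x_i$ and $x_{i-1}$. On $\ell_i/2\le|t|\le\ell_i$, it equals $x_i+g_i$. Its values in zone $i$ therefore lie in $[x_{i-1},x_{i+1}]$. In particular,
$$|f(t)-f(0)|\le C|t|^m.\tag{13}$$

Zone $i$ consists of affine copies of $u_m$, each of height at least $\varepsilon_i$, with total duration $3\ell_i$. By (11), the time it spends in an interval $I$ of length $h$ is at most $C\ell_i(h/\varepsilon_i)^{1/m}\le Ch^{1/m}$. The interval $I$ meets the ranges of at most three zones with $\varepsilon_i>h$. The zones with $\varepsilon_i\le h$ have total duration $O(h^{1/m})$. Hence $f$ is $m$-regular.

**The lower bound.** Let $K$ be a constant to be chosen. For large $L$, take the least $i$ with $N_i\ge KL$. Then $\ell_i\asymp(KL)^{-\gamma}$, so $\ell_i\to0$ and $L\ell_i\to\infty$. We apply Lemma 1 with
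$$\ell=\ell_i,\quad s=x_*=x_i,\quad g=f-x_i,\quad\varepsilon=H=\varepsilon_i,\quad w=1,\quad d=m,\quad\delta=\tfrac1{16}.$$
By (13), its hypotheses hold with $A$ depending only on $m$. In particular, $C_1$ does not depend on $K$. Suppose that $\Delta_L(f)<c\ell_i$, and let $Q$ be the function supplied by the lemma.

The interval $[1/2,1]$ consists of $n_i$ cells, and on each cell $G$ is a copy of $\pm\omega$. Each cell has an interior point where $G=1$, and there $Q\ge1$ by (a). Each cell also contains a set of measure $1/(8n_i)$ where $G<-1/2$. By (b), $Q$ can be nonnegative throughout at most $n_i/2$ cells. So $Q$ has at least $n_i/2$ distinct zeros in $[1/2,1]$.

Apply Jensen's formula on a disc of radius one, centered at a point of $[1/2,1]$ where $Q\ge1$. Together with (c), it gives
$$\tfrac12n_i\log2\le C_1L\ell_i.$$
But $n_i=N_i\ell_i/2\ge KL\ell_i/2$, which is a contradiction if $K>4C_1/\log2$. Therefore $\Delta_L(f)\ge c\ell_i\ge c'L^{-\gamma}$.

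### Case 2: $p=m+1$

Take $X=g=\psi_m$, with $s=x_*=0$, $w=1$, $d=m$ and $\varepsilon=H=L^{-m}$. Lemma 2 and (12) give $\Delta_L(X)\ge c/L$. Here $\gamma=1$.

### Case 3: $p>m+1$

Put $b=p-1>m$ and $\varepsilon_i=2^{-ib}$. Draw an index $i\ge1$ with probability $w_i=c_0\varepsilon_i^{1/m-1/b}$, where $c_0$ normalizes the sum. Then draw $\xi$ uniformly from $[3i,3i+\varepsilon_i]$, and set $X=\psi_b+\xi$.

An interval $I$ of length $h<1$ meets the range of $X$ for at most one index $i$.

- If $h\ge\varepsilon_i$, then (11) bounds the pooled probability of $I$ by $Cw_ih^{1/b}\le Ch^{1/m}$.
- If $h<\varepsilon_i$, then $X(t)\in I$ confines $\psi_b(t)$ to an interval of length $2\varepsilon_i$. For each such $t$, the conditional probability that $X(t)\in I$ is at most $h/\varepsilon_i$. The pooled probability is at most $Cw_i\varepsilon_i^{1/b}h/\varepsilon_i\le Ch^{1/m}$.

Thus $X$ is $m$-regular.

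Given $L$, use the event that the index satisfies $2^{i-1}<L\le2^i$. Its probability is $w\asymp L^{1-b/m}$. Apply Lemma 2 with $s=\xi$, $g=\psi_b$, $x_*=3i$, $d=b$ and $\varepsilon=H=L^{-b}$. It gives
$$\Delta_L(X)\ge cw/L\ge c'L^{-(p-1)/m}.$$
This completes the proof of Theorem 2. ∎

## Appendix D. Finite Populations of Smooth Signals

**Structure of the signals.** Each signal $f$ of a finite $m$-regular population is itself $m$-regular, with constant $DM$. Choose $b$ with $m<b<\min(p-1,r+1)$. Since $\sum|k|^b|a[k]|<\infty$, the derivative $f^{(r)}$ is Hölder of order $b-r$.

If $f',\dots,f^{(r)}$ all vanished at a point $z$, then $|f(t)-f(z)|\le C|t-z|^b$. The signal would spend time at least $ch^{1/b}$ within $h$ of $f(z)$, contradicting $m$-regularity as $h\to0$. Hence
$$\sum_{i=1}^r|f^{(i)}(t)|>0\qquad\text{for all }t.\tag{14}$$
For $r=1$ this fails at a maximum of $f$, which proves the assertion for $m<2$.

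Now let $r\ge2$, and let $f$ be any periodic $C^r$ signal satisfying (14). By Taylor's formula, its critical points are isolated, so they form a finite set $Z$. With $\zeta(t)$ the distance from $t$ to $Z$ on the circle, the same formula gives
$$|f'(t)|\ge c\,\zeta(t)^{r-1}.$$
Cut the circle at the points of $Z$ and at the midpoints between them. If $t,t'$ lie on one of the resulting arcs and $\zeta(t)\le\zeta(t')$, integration gives
$$|f(t)-f(t')|\ge c\,|t-t'|\,\zeta(t')^{r-1}\ge c\,|t-t'|^r.\tag{15}$$
Thus (14) implies $r$-regularity, and hence $m$-regularity.

**Part 1.** The population is $r$-regular, and all three schemes of [1] have uniform error $O(L^{1-p})$, by (3) and Appendix A. Their bound follows from (8).

Now consider Algorithm 1, allowing constants to depend on $f$. Put $\eta=N^{1-p}$, and note that $N\asymp L$ and $r-1\le2\kappa\le r<p-1$. For large $L$,
$$W(t)\asymp\min(1,N\zeta(t))^{2\kappa},\qquad W_z(z)\ge\tfrac12.$$
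By (3) and Bernstein's inequality, $\|g^{(i)}\|_\infty\le C\eta N^i$ and $\|W_z^{(i)}\|_\infty\le CN^i$ for $i\le2\kappa$. The coefficients of $P_z$ are therefore $O(\eta)$. It follows that $\|T\|_\infty\le C\eta$ and $\|T^{(2\kappa)}\|_\infty\le C\eta N^{2\kappa}$.

At each $z\in Z$, the term of $T$ indexed by $z$ matches the derivatives of $g$ of orders $0,\dots,2\kappa-1$. The other terms vanish there to order $2\kappa$. Taylor's formula gives
$$|g-T|\le C\eta\min(1,N\zeta)^{2\kappa}\le C\eta W.$$
Hence $|\lambda|\le C\eta$, and
$$0\le Y-f\le C\eta\min(1,N\zeta)^{2\kappa}\le\tau\zeta^{r-1},\qquad\tau=CL^{r-p}.$$

Fix a level $x$. Suppose that $t,t'$ lie in $\{f\le x<Y\}$ and on the same arc, with $\zeta(t)\le\zeta(t')$. Then $f(t)$ and $f(t')$ both lie in $(x-\tau\zeta(t')^{r-1},x]$. By (15), $|t-t'|\le C\tau$. Summing over the arcs and averaging over the clients in (2) gives $\Delta(X,Y)\le C_XL^{r-p}$.

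**Part 2.** The polynomial $s(t)=\sin^r(2\pi t)$ satisfies (14), and $\psi_{p-1}\in C^r$. For a small fixed $\beta>0$, the signal $f=s+\beta\psi_{p-1}$ also satisfies (14), so it is $m$-regular. Apply Lemma 2 with
$$g=\beta\psi_{p-1},\quad w=1,\quad x_*=0,\quad d=p-1,\quad\varepsilon=L^{1-p},\quad H=L^{-r}.$$
It gives $\Delta_L(f)\ge cL^{r-p}$ for large $L$. Monotonicity of $\Delta_L$ extends this to all $L$.

**Part 3.** Put $\Psi_N=1-(1-\Phi_N)^r$. This polynomial has degree less than $rN$, takes values in $[0,1]$, and has integral at most $r/N$. At zero it equals one, and its first $r$ derivatives vanish. With $N_i=2^{2^i}$, let
$$f(t)=\sin^r(2\pi t)-\beta\sum_{i\ge1}N_i^{1-p}\Psi_{N_i}(t).$$
The $k$th coefficient of the sum is at most $r\sum_{rN_i>|k|}N_i^{-p}=O(|k|^{-p})$ in modulus. The series converges absolutely in $C^r$, so (14) holds for small $\beta>0$. The three schemes commute with positive scaling, so this coefficient bound suffices.

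Take $L=\lfloor N_i/(48r)\rfloor$ with $i$ large. Then $f=s-g$, where
$$s\in\mathcal T_L,\qquad g=\beta\sum_{l\ge i}N_l^{1-p}\Psi_{N_l}\ge0.$$
Put $\varepsilon=g(0)=\|g\|_\infty\asymp L^{1-p}$. For $q=1,2$, we have $\|g\|_q^q\le r\varepsilon^q/N_i$.

Since $s$ is feasible, an $\mathcal L_q$ envelope satisfies $\|Y-s\|_q\le2\|g\|_q$. Nikolskii's inequality gives
$$\|Y-s\|_\infty\le2\varepsilon\Big(\frac{(2L+1)r}{N_i}\Big)^{1/q}\le\frac\varepsilon2.$$
The naïve envelope is at least $s-S_Lg$, and $\|S_Lg\|_\infty\le(2L+1)\|g\|_1\le\varepsilon/2$. Thus $Y\ge s-\varepsilon/2$ for all three schemes.

Finally, $|f(t)-f(0)|$ and $|s(t)-s(0)|$ are at most $C|t|^r$, uniformly in $i$, and $s(0)=f(0)+\varepsilon$. For $|t|\le c\varepsilon^{1/r}$ it follows that
$$f(t)\le f(0)+\varepsilon/4<Y(t).$$
By (2), $\Delta(f,Y)\ge c\varepsilon^{1/r}\ge c'L^{-(p-1)/r}$. This completes the proof of Theorem 3. ∎
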